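# A short proof of generic primal-dual solvability in continuous linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a number $n\ge2$ of variables and an infinite compact Hausdorff index set, and give the linear semi-infinite programs with continuous coefficients the uniform topology. Goberna and Todorov proved that, among the programs whose primal or Haar dual value is finite, those with non-empty bounded primal and dual optimal sets form an open dense subset. We give a short, self-contained proof. Density comes from one explicit perturbation, which does not depend on the duality state of the program. The only tools are separation in Euclidean space, compactness, interpolation at $n$ points, and the invertibility of $A+\delta I$ for small $\delta>0$. We also recover the description of the four classes into which the programs with two finite values are divided.

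## 1 Introduction

Let $T$ be an infinite compact Hausdorff space and let $n\ge2$. A parameter $\pi=(a,b,c)\in\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ defines the linear semi-infinite programming (LSIP) problem

$$P:\quad \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$

and its Haar dual

$$D:\quad \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t\in T}\lambda_ta_t=c,\ \ \lambda\in\mathbb R_+^{(T)}.$$

Here $\mathbb R_+^{(T)}$ consists of the non-negative functions on $T$ with finite support. The feasible sets of $P$ and $D$ are $F$ and $\Lambda$, and their optimal sets are $F^*$ and $\Lambda^*$. Boundedness of $\Lambda^*$ may be understood in either the $l_1$ or the $l_\infty$ norm. Distances in $\Pi$ are measured by the norm

$$\|\pi\|:=\max\Big\{\max_{t\in T}\|a_t\|_\infty,\ \max_{t\in T}|b_t|,\ \|c\|_\infty\Big\}.$$

We use the notation of [8]. The set $\Pi_B^P$ contains the parameters for which $P$ is *bounded*, that is, has finite optimal value. It splits into $\Pi_S^P$, where $F^*$ is non-empty and bounded, and the remainder $\Pi_N^P$. The sets $\Pi_B^D$, $\Pi_S^D$ and $\Pi_N^D$ are defined in the same way from $D$. Then $\Pi_1:=\Pi_B^P\cap\Pi_B^D$ is the disjoint union of

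$$\Pi_1^1:=\Pi_S^P\cap\Pi_S^D,\qquad \Pi_1^2:=\Pi_S^P\cap\Pi_N^D,\qquad \Pi_1^3:=\Pi_N^P\cap\Pi_S^D,\qquad \Pi_1^4:=\Pi_N^P\cap\Pi_N^D.$$

The main result of Goberna and Todorov [8, Theorem 3.3 and Corollary 3.4] characterizes these four sets and shows that $\Pi_1^1$ is open and dense in $\Pi_B^P\cup\Pi_B^D$. Their proof rests on several earlier results, which we describe as they are quoted in [8]. The criteria for bounded optimal sets come from [6]. The interior of $\Pi_1$ was determined in [12]. The density of this interior in $\Pi_1$, and the approximation of the two classes in which exactly one problem is bounded, belong to the analysis of the primal-dual partition in [2,7,9]. A later partition based on solvability is studied in [1].

The proof below uses none of these results and does not need that analysis. If either problem is bounded, then both are feasible up to an arbitrarily small error. We fix an approximately feasible pair $(x,\lambda)$, perturb $a$ so that $n$ chosen vectors $a_t$ become a basis, and *define* the new cost vector from $\lambda$ and the new $a$. Dual feasibility then holds by construction, and primal feasibility survives because it is expressed by strict inequalities. One formula thus covers the three duality states in $\Pi_B^P\cup\Pi_B^D$.

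The ingredients are classical. Lemma 2.1 is the compact version of Carver's alternative [3]. Lemma 2.3 is [6, Corollary 9.3.1 and Theorem 9.8], and we reprove it by standard arguments. That a finite value makes the opposite problem approximately feasible is Duffin's subconsistency principle [4]. Shifting $b$ and $c$ to obtain strict feasibility is a familiar regularization in conic programming (see [13]), although here it is not enough, since the vectors $a_t$ need not span $\mathbb R^n$. For related finite-dimensional results, see [10] on the stability of linear programs and [5] on the genericity of Slater's condition. Our contribution is the direct density argument, together with simpler examples.

Section 2 contains three lemmas. Section 3 proves the generic result and then treats $\Pi_1^2$, $\Pi_1^3$ and $\Pi_1^4$. Section 4 finds the interiors of the bounded classes in the refined primal and dual partitions.

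## 2 Preliminaries

We take the following facts for granted (see [11] for the first two).

- The convex hull of a compact subset of $\mathbb R^p$ is compact.
- If $C\subset\mathbb R^p$ is non-empty and convex and $z\notin\operatorname{int}C$, then $y'z\le\inf_{w\in C}y'w$ for some $y\ne0_p$. If $z\notin\operatorname{cl}C$, then $y$ can be chosen to make the inequality strict.
- Arbitrary values can be prescribed for a continuous map $T\to\mathbb R^n$ at finitely many distinct points (Urysohn's lemma).

Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$. Given $\pi$, put

$$M:=\Big\{\sum_t\lambda_ta_t \;\Big|\; \lambda\in\mathbb R_+^{(T)}\Big\},\qquad R:=\{y\in\mathbb R^n\mid a_t'y\ge0\text{ for all }t\in T\}.$$

Thus $\Lambda\neq\emptyset$ if and only if $c\in M$, and $F+R\subset F$. A *Slater point* is an $x$ with $a_t'x>b_t$ for all $t\in T$, and the *Slater condition* says that one exists. For $x\in F$ and $\lambda\in\Lambda$ we have weak duality:

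$$c'x-\sum_t\lambda_tb_t=\sum_t\lambda_t(a_t'x-b_t)\ge0.\tag{1}$$

In particular, $\pi\in\Pi_1$ if and only if $F\ne\emptyset$ and $c\in M$.

**LEMMA 2.1** *Let $Z\subset\mathbb R^n\times\mathbb R$ be compact. If no $x$ satisfies $z'x>\beta$ for all $(z,\beta)\in Z$, then $(0_n,\gamma)\in\operatorname{conv}Z$ for some $\gamma\ge0$.*

*Proof* If there is no such $\gamma$, the compact convex set $\operatorname{conv}(Z\cup\{(0_n,-1)\})$ misses the origin. Some vector $(y,-s)$ therefore has positive inner product with all its points. The point $(0_n,-1)$ gives $s>0$, and $x=y/s$ satisfies all the inequalities. □

Taking $Z=\{(a_t,b_t)\mid t\in T\}$, we see that if the Slater condition fails, then some $\mu\in\mathbb R_+^{(T)}$ satisfies

$$\sum_t\mu_t=1,\qquad\sum_t\mu_ta_t=0_n,\qquad\sum_t\mu_tb_t\ge0.\tag{2}$$

**LEMMA 2.2** *(i) If $c\notin\operatorname{cl}M$, then $c'y<0$ for some $y\in R$.*

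*(ii) $c\in\operatorname{int}M$ if and only if $c'y>0$ for all $y\in R\setminus\{0_n\}$.*

*Proof* If $w\mapsto y'w$ is bounded below on the cone $M$, then its infimum there is $0$ and $y\in R$. Separating $c$ from $M$ therefore gives (i) and the "if" part of (ii). Conversely, let $c\in\operatorname{int}M$ and $y\in R\setminus\{0_n\}$. Then $c-\eta y\in M$ for some $\eta>0$, so $c'y\ge\eta\,y'y>0$. □

**LEMMA 2.3** *(i) $\pi\in\Pi_S^P$ if and only if $F\ne\emptyset$ and $c\in\operatorname{int}M$.*

*(ii) $\pi\in\Pi_S^D$ if and only if $c\in M$ and the Slater condition holds.*

*Proof* (i) We may assume $F\ne\emptyset$. If $c\notin\operatorname{int}M$, take $y\in R\setminus\{0_n\}$ with $c'y\le0$. Then $F^*+\mathbb R_+y\subset F^*$, so $F^*$ is empty or unbounded.

If $c\in\operatorname{int}M$, choose $\eta>0$ with $c\pm\eta e_i\in M$ for all $i$. By (1), applied to these $2n$ cost vectors, the functions $(c\pm\eta e_i)'x$ have a common lower bound $k$ on $F$. Hence $\eta\|x\|_\infty\le c'x-k$ on $F$. The sublevel sets of $c'x$ in $F$ are therefore compact, and $F^*$ is non-empty and bounded.

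(ii) We may assume $c\in M$. If the Slater condition fails, take $\mu$ as in (2). Then $\Lambda^*+\mathbb R_+\mu\subset\Lambda^*$, so $\Lambda^*$ is empty or unbounded in both norms.

Now let $\bar x$ be a Slater point and put $\sigma:=\min_t(a_t'\bar x-b_t)>0$. The value $v$ of $P$ is finite by (1), and no Slater point satisfies $-c'x>-v$. Lemma 2.1, applied to $\{(a_t,b_t)\mid t\in T\}\cup\{(-c,-v)\}$, gives $\mu\in\mathbb R_+^{(T)}$ and $\theta\ge0$ with

$$\sum_t\mu_t+\theta=1,\qquad\sum_t\mu_ta_t=\theta c,\qquad\sum_t\mu_tb_t\ge\theta v.$$

If $\theta=0$, then $\sigma\le\sum_t\mu_t(a_t'\bar x-b_t)\le0$, which is false. So $\mu/\theta$ belongs to $\Lambda$ and has value at least $v$. By (1), it is optimal and its value is $v$. Again by (1), every $\lambda\in\Lambda^*$ satisfies $\|\lambda\|_\infty\le\|\lambda\|_1\le(c'\bar x-v)/\sigma$. □

## 3 The refined primal-dual partition

**THEOREM 3.1** *(i) $\pi\in\Pi_1^1$ if and only if the Slater condition holds and $c\in\operatorname{int}M$.*

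*(ii) $\Pi_1^1$ is open in $\Pi$.*

*(iii) $\Pi_1^1$ is dense in $\Pi_B^P\cup\Pi_B^D$.*

*Thus primal-dual solvability with bounded optimal sets is generic in $\Pi_B^P\cup\Pi_B^D$.*

*Proof* (i) This follows from Lemma 2.3.

(ii) By compactness and Lemma 2.2(ii), the conditions in (i) say that, for some $\bar x$,

$$\min_{t\in T}(a_t'\bar x-b_t)>0\qquad\text{and}\qquad\min_{\|y\|_1=1}\max\Big\{c'y,\ \max_{t\in T}(-a_t'y)\Big\}>0.$$

For fixed $\bar x$, both left-hand sides are Lipschitz functions of $\pi$.

(iii) Let $\pi\in\Pi_B^P\cup\Pi_B^D$ and $\varepsilon>0$. We first find $x\in\mathbb R^n$ and $\lambda\in\mathbb R_+^{(T)}$ with

$$a_t'x>b_t-\varepsilon\ \text{ for all }t\in T,\qquad\Big\|\sum_t\lambda_ta_t-c\Big\|_\infty\le\varepsilon.\tag{3}$$

If $P$ is bounded, take any $x\in F$. A suitable $\lambda$ exists, since otherwise Lemma 2.2(i) would give a feasible ray $x+\mathbb R_+y$ along which the primal objective tends to $-\infty$.

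If $D$ is bounded, take any $\lambda\in\Lambda$. A suitable $x$ exists, since otherwise (2), with $b-\varepsilon$ in place of $b$, would give a feasible ray $\lambda+\mathbb R_+\mu$ along which the dual objective tends to $+\infty$.

Now choose distinct $t_1,\dots,t_n\in T$ and $u\in\mathcal C(T)^n$ with $u_{t_i}=e_i$ for all $i$. For $\delta\ge0$, define $\pi^\delta=(a^\delta,b-\varepsilon,c^\delta)$ by

$$a^\delta:=a+\delta u,\qquad c^\delta:=\sum_t\lambda_ta_t^\delta+\delta\sum_{i=1}^na^\delta_{t_i}.\tag{4}$$

Then $\pi^\delta\to\pi^0$ as $\delta\to0$. By (3), $\|\pi^0-\pi\|\le\varepsilon$ and $x$ is a Slater point of $\pi^0$. Since $T$ is compact, $x$ is also a Slater point of $\pi^\delta$ for all small $\delta$.

Let $A$ be the matrix with columns $a_{t_1},\dots,a_{t_n}$. The vectors $a^\delta_{t_i}$ are the columns of $A+\delta I$. They form a basis for all small $\delta>0$, because $A$ has finitely many eigenvalues. For such $\delta$, the set

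$$\Big\{\sum_t\lambda_ta_t^\delta+\sum_{i=1}^n\eta_ia^\delta_{t_i}\;\Big|\;\eta_1,\dots,\eta_n>0\Big\}$$

is open, contains $c^\delta$, and lies in the cone $M$ of $\pi^\delta$. By (i), $\pi^\delta\in\Pi_1^1$ for all small $\delta>0$. Hence $\pi^0\in\operatorname{cl}\Pi_1^1$, and letting $\varepsilon\to0$ gives $\pi\in\operatorname{cl}\Pi_1^1$. □

This proves the generic result. The argument works for any $n\ge1$ and any compact Hausdorff space $T$ with at least $n$ points, so it includes ordinary linear programs with at least $n$ constraints. With fewer than $n$ points the result fails, because $\operatorname{int}M$ is always empty while the null triple belongs to $\Pi_1$.

We return to infinite $T$ and $n\ge2$, and prove the remaining assertions of [8, Theorems 3.1 and 3.3].

**THEOREM 3.2** *Each set $\Pi_1^j$ consists exactly of the parameters that satisfy the conditions of its row and column in Table 1. All four sets are non-empty, and none is closed. The sets $\Pi_1^2$, $\Pi_1^3$ and $\Pi_1^4$ have empty interior, and so are not open.*

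| | $c\in\operatorname{int}M$ | $c\in M\setminus\operatorname{int}M$ |
|---|:-:|:-:|
| Slater condition holds | $\Pi_1^1$ | $\Pi_1^3$ |
| $F\ne\emptyset$, Slater condition fails | $\Pi_1^2$ | $\Pi_1^4$ |

Table 1

*Proof* The table follows from (1) and Lemma 2.3. By Theorem 3.1(iii), the sets $\Pi_1^2$, $\Pi_1^3$ and $\Pi_1^4$ lie in $(\operatorname{cl}\Pi_1^1)\setminus\Pi_1^1$, which has empty interior.

Choose distinct $t_0,\dots,t_n\in T$ and $u\in\mathcal C(T)^n$ with $u_{t_0}=0_n$ and $u_{t_i}=e_i$ for $i\ge1$. The table gives

$$(u,0,e_1+\dots+e_n)\in\Pi_1^2,\qquad(0,-1,0_n)\in\Pi_1^3,\qquad(0,0,0_n)\in\Pi_1^4.$$

By density, $\Pi_1^1$ is non-empty too. The sets $\Pi_1^1$, $\Pi_1^2$ and $\Pi_1^3$ are invariant under multiplication by positive scalars and omit the null triple, so they are not closed.

Finally, put $\varphi:=e_1'u$ and consider $(\delta\varphi e_1,\varphi,0_n)$ for $\delta>0$. The point $e_1/\delta$ is feasible, the constraint indexed by $t_0$ excludes Slater points, and $0_n\in M\subset\mathbb Re_1$. This parameter is therefore in $\Pi_1^4$. Its limit as $\delta\to0$ has the constraint $0\ge1$ at $t_1$, so $\Pi_1^4$ is not closed. □

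In [8], the condition $F\ne\emptyset$ is written as $(0_n,1)\notin\operatorname{cl}K$, where $K$ is the convex cone generated by $(0_n,-1)$ and the vectors $(a_t,b_t)$. The two forms are equivalent. If $x\in F$, then $(x,-1)$ has non-negative inner product with every point of $\operatorname{cl}K$, but not with $(0_n,1)$. Conversely, strictly separating $(0_n,1)$ from $\operatorname{cl}K$ gives $y$ and $s>0$ with $a_t'y\ge sb_t$ for all $t$, so $y/s\in F$.

The examples above use only $n+1$ indices. They replace the construction in [8, Lemma 2.1], whose proof starts from a convergent sequence of distinct indices. Some infinite compact Hausdorff spaces, such as $\beta\mathbb N$, contain no such sequence.

## 4 The refined primal and dual partitions

The interiors of the bounded classes, found in [8, Corollaries 4.1 and 4.2], follow from a single statement. The inconsistent and unbounded classes were treated in [7,9] and are not needed here.

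**COROLLARY 4.1** *Let $\Delta\subset\Pi_B^P\cup\Pi_B^D$.*

*(i) If $\Pi_1^1\subset\Delta$, then $\operatorname{int}\Delta=\Pi_1^1$, and this set is dense in $\Delta$. This applies to $\Pi_1$, $\Pi_S^P$, $\Pi_S^D$, $\Pi_B^P$, $\Pi_B^D$ and $\Pi_B^P\cup\Pi_B^D$.*

*(ii) If $\Delta\cap\Pi_1^1=\emptyset$, then $\operatorname{int}\Delta=\emptyset$. This applies to $\Pi_N^P$ and $\Pi_N^D$.*

*Proof* By Theorem 3.1, it suffices to show that no $\pi\notin\Pi_1^1$ is interior to $\Pi_B^P\cup\Pi_B^D$. Let $\varepsilon>0$.

If the Slater condition fails, take $\mu$ as in (2). For $(a,b+\varepsilon,c)$, combining the constraints with weights $\mu$ shows that the primal problem is inconsistent. The dual problem is inconsistent or unbounded along $\mu$.

If $c\notin\operatorname{int}M$, take $y\in R\setminus\{0_n\}$ with $c'y\le0$. Since $(c-\varepsilon y)'y<0$, the dual problem of $(a,b,c-\varepsilon y)$ is inconsistent. The primal problem is inconsistent or unbounded along $y$.

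In both cases, $\pi$ is a limit of parameters outside $\Pi_B^P\cup\Pi_B^D$. □
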